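\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathcal{C}}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator*{\argmin}{argmin}

\title{Convergence of the Boosted Difference-of-Convex Algorithm\\ via a Scalar Inequality for the Objective Gap}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Boosted-DCA of Niu, Wang, Le Thi and Pham solves convex constrained Difference-of-Convex (DC) programs with possibly nonsmooth components. It was designed for the Mean-Variance-Skewness-Kurtosis (MVSK) portfolio model. We give a short proof of all seven assertions of its convergence theorem, under the original hypotheses. Let $r_k$ be the gap between the $k$-th objective value and the limiting value. Applying the {\L}ojasiewicz inequality at a single point, we show that $\sqrt{r_k-r_{k+1}}\ge r_k^{\tau}$ eventually, for some $\tau<1$. The iterates then have finite length because $t^{-\tau}$ is integrable at $0$. The proof does not need the objective to be constant on the set of limit points. It also needs no uniformized {\L}ojasiewicz inequality, no induction confining the iterates to a ball, and no recursion between consecutive steps. Convergence for the MVSK model and the usual rates follow in a few lines.
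\end{abstract}

\section{Introduction}

Markowitz's model \cite{Mar} selects a portfolio by weighing its mean return against its variance. An investor who also cares about asymmetry and heavy tails adds the third and fourth moments, and must then minimize a quartic polynomial, in general nonconvex, over a simplex. Niu, Wang, Le Thi and Pham \cite{NWLP} treat this MVSK model with the DC algorithm (DCA) of \cite{PL}, accelerated by a line search. This kind of acceleration was developed for unconstrained programs in \cite{AFV,AV}, following \cite{FM}; see \cite{ACV} for linear constraints. The main theorem of \cite{NWLP} (Theorem 11, in Subsection 5.3) allows any closed convex constraint set and nonsmooth components. Its deepest assertion is that the iterates have finite length under the {\L}ojasiewicz subgradient inequality.

The standard proof of such an assertion descends from Attouch and Bolte \cite{AB}, and was carried out for DCA in \cite{LHP}. Beyond the basic descent and subgradient estimates, it has three stages.
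\begin{enumerate}
\item[(a)] The objective value at a limit point is identified with the limit of the objective values.
\item[(b)] The local {\L}ojasiewicz inequality is made available at all late iterates. This is done either by uniformizing it around the set of limit points \cite{AB,BST}, or by proving inductively that the iterates stay in one ball \cite{ABS}.
\item[(c)] The square of one step length, divided by the preceding step length, is bounded by a telescoping term. Young's inequality or a case distinction turns this bound into a two-term recursion, which is summed and rearranged.
\end{enumerate}
This scheme is followed in \cite{NWLP} for DCA on the MVSK model, and the boosted case is referred to that proof. A general framework for convex constrained DCA appears in \cite{Niu}. Li, Qi and Zeng \cite[Theorem 10]{LQZ} recently went through the three stages for a closely related boosted method. Stage (c) is unnecessary when a step controls a subgradient at its starting point \cite{AMA,AV,BMMN}, but constraints can destroy this property (see Subsection \ref{sub:bdca}).

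Our contribution is a proof of the full theorem without the three stages. We state one inequality between the objective values. If it failed, it would fail along a convergent subsequence, and the {\L}ojasiewicz inequality at the limit of that subsequence rules this out. The proof uses only the three elementary facts proved in Section \ref{sec:prelim} and the Bolzano--Weierstrass theorem.

Several ingredients have precedents. Square roots of successive decreases are summed in \cite{QTPQ} for nonmonotone methods. Subadditivity of $t\mapsto t^\theta$ is used in \cite{LMQ} to pass the {\L}ojasiewicz inequality to a perturbed value. The closest estimate we know is in the recent analysis of randomized block methods \cite{Block}. There, an analogue of our inequality \eqref{eq:local} is derived from a Kurdyka--{\L}ojasiewicz inequality that has been uniformized on the set of limit points. Our final comparison with an integral is the classical proof of Dini's theorem on the tails of a series \cite{Kno}; see also \cite{AMA} and \cite[Lemma 1]{BMMN}. That a quadratic Armijo test permits arbitrary trial stepsizes was observed in \cite{AV}, and the arguments for assertions (i)--(v) are classical in substance \cite{PL}. What we add is the argument by contradiction on the exponent, which joins these ingredients without any analysis of the set of limit points.

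Section \ref{sec:prelim} fixes the notation. Section \ref{sec:acc} describes the algorithm and states the theorem, and Section \ref{sec:mvsk} applies it to the MVSK model. Section \ref{sec:concl} concludes. The proofs are in the appendices, the main one in Appendix \ref{app:main}.

\section{Preliminaries on DC programs}\label{sec:prelim}

\subsection{DC program and critical points}

Write $\Gamma_0(\R^n)$ for the proper, lower semicontinuous, convex functions $\R^n\to(-\infty,\infty]$, and $\partial$ for the convex subdifferential. Let $g,h\in\Gamma_0(\R^n)$, and let $\C$ be a closed convex set that meets $\dom g$. We consider
\begin{equation}\label{P}
\min\{f(x):=g(x)-h(x): x\in\C\},\tag{P}
\end{equation}
where $\infty-\infty=\infty$. Let $\chi_\C$ equal $0$ on $\C$ and $\infty$ elsewhere, and put
\[
G:=g+\chi_\C\in\Gamma_0(\R^n),\qquad \Phi:=G-h .
\]
Thus $\Phi=f$ on $\C$ and $\Phi=\infty$ elsewhere. As in \cite{NWLP,Niu}, $x^*$ is a \emph{DC critical point} of \eqref{P} if $\partial G(x^*)\cap\partial h(x^*)\ne\emptyset$. It is a \emph{strongly DC critical point} if $\emptyset\neq\partial h(x^*)\subset\partial G(x^*)$.

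A function $\varphi$ is \emph{convex over $\C$ with modulus} $\rho\ge0$ if $\varphi-\frac\rho2\|\cdot\|^2$ is convex on $\C$. We say that $h$ has a \emph{locally Lipschitz gradient over $\C$} if $h$ is differentiable at each point of $\C$ and the restriction of $\nabla h$ to $\C$ is locally Lipschitz.

\subsection{{\L}ojasiewicz subgradient inequality}

Where $\Phi(y)$ is finite, the Fr\'echet subdifferential $\partial^F\Phi(y)$ is the set of $w$ such that
\[
\Phi(x)\ge\Phi(y)+\langle w,x-y\rangle+o(\|x-y\|)\quad\text{as }x\to y.
\]
The limiting subdifferential $\partial^L\Phi(y)$ is the set of limits of vectors $w^i\in\partial^F\Phi(u^i)$ with $u^i\to y$ and $\Phi(u^i)\to\Phi(y)$. It contains $\partial^F\Phi(y)$.

The function $\Phi$ satisfies the \emph{{\L}ojasiewicz subgradient inequality} if, for each $x^*$ with $0\in\partial^L\Phi(x^*)$, there are $\theta\in[0,1)$, $M>0$ and a neighbourhood $V$ of $x^*$ such that
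\begin{equation}\label{eq:loja}
|\Phi(x)-\Phi(x^*)|^\theta\le M\|w\|\qquad\text{for all }x\in V,\ w\in\partial^L\Phi(x).
\end{equation}
Here $0^0=1$, and $\theta$, $M$ and $V$ may all depend on $x^*$.

\subsection{Three elementary facts}

\begin{enumerate}
\item[(F1)] \emph{If $\varphi$ is convex over $\C$ with modulus $\rho$ and attains a finite minimum over $\C$ at $a$, then $\varphi(b)-\varphi(a)\ge\frac\rho2\|b-a\|^2$ for all $b\in\C$.}

Indeed, for $0<t<1$,
\[
0\le\varphi(a+t(b-a))-\varphi(a)\le t\big(\varphi(b)-\varphi(a)\big)-\tfrac\rho2t(1-t)\|b-a\|^2 .
\]
Divide by $t$ and let $t\downarrow0$.

\item[(F2)] \emph{If $\varphi\in\Gamma_0(\R^n)$, $w^i\in\partial\varphi(u^i)$ and $(u^i,w^i)\to(u,w)$, then $w\in\partial\varphi(u)$.}

Take the lower limit in $\varphi(x)\ge\varphi(u^i)+\langle w^i,x-u^i\rangle$.

\item[(F3)] \emph{If $z\in\partial G(y)$ and $h$ is differentiable at $y$, then $z-\nabla h(y)\in\partial^F\Phi(y)\subset\partial^L\Phi(y)$.}

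Subtract the first-order expansion of $h$ at $y$ from $G(x)\ge G(y)+\langle z,x-y\rangle$.
\end{enumerate}

\section{DC acceleration and its convergence}\label{sec:acc}

\subsection{DCA step and Armijo-type line search}

An iteration of the Boosted-DCA of \cite{NWLP} begins with the DCA step
\begin{equation}\label{eq:dca}
z^k\in\partial h(x^k),\qquad y^k\in\argmin\{g(x)-\langle z^k,x\rangle:x\in\C\}.
\end{equation}
Let $d^k:=y^k-x^k$. If tests on the active constraints and on the directional derivative at $y^k$ are passed, a trial stepsize $\alpha$ is reduced until
\[
y^k+\alpha d^k\in\C\quad\text{and}\quad f(y^k+\alpha d^k)\le f(y^k)-\sigma\alpha^2\|d^k\|^2 ,
\]
where $\sigma>0$ is fixed. The accepted point is $x^{k+1}$. If the search is skipped or abandoned, then $x^{k+1}=y^k$. In every case
\begin{equation}\label{eq:ls}
x^{k+1}\in\C,\qquad f(x^{k+1})\le f(y^k)-\sigma\|x^{k+1}-y^k\|^2,
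\end{equation}
and this is all we use about the line search. As usual, stopping tests are ignored, so the sequences are infinite.

\subsection{Convergence of Boosted-DCA}\label{sub:bdca}

The following is Theorem 11 of \cite{NWLP}, with the assertions numbered as there. We prove it in Appendix \ref{app:main}.

\begin{theorem}\label{thm:main}
Let $g$ and $h$ be convex over $\C$ with moduli $\rho_g,\rho_h\ge0$, where $\rho:=\rho_g+\rho_h>0$, and let $f$ be bounded below on $\C$. Let $\{(x^k,y^k,z^k)\}_{k\ge0}$ be a bounded sequence satisfying \eqref{eq:dca} and \eqref{eq:ls}, with any $x^0\in\dom\partial h$. Then:
\begin{enumerate}
\item[(i)] $f(x^k)-f(y^k)\ge\frac\rho2\|y^k-x^k\|^2$ for all $k\ge1$.
\item[(ii)] $\{f(x^k)\}_{k\ge1}$ is non-increasing and has a finite limit.
\item[(iii)] $\|y^k-x^k\|\to0$ and $\|x^{k+1}-x^k\|\to0$.
\item[(iv)] $\sum_{k\ge0}\|y^k-x^k\|^2$ and $\sum_{k\ge0}\|x^{k+1}-x^k\|^2$ are finite.
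\item[(v)] Each limit point of $\{x^k\}$ is DC critical for \eqref{P}. It is strongly DC critical if $h$ is continuously differentiable.
\end{enumerate}
If moreover $\Phi$ satisfies the {\L}ojasiewicz subgradient inequality and $h$ has a locally Lipschitz gradient over $\C$, then:
\begin{enumerate}
\item[(vi)] $\sum_{k\ge0}\|y^k-x^k\|$ and $\sum_{k\ge0}\|x^{k+1}-x^k\|$ are finite.
\item[(vii)] $\{x^k\}$ converges, and its limit is strongly DC critical for \eqref{P}.
\end{enumerate}
\end{theorem}

Note that in (vi) one cannot simply apply \eqref{eq:loja} at $x^k$, as is done in \cite{AV} for smooth $g$ without constraints. For example, take $\C=[0,1]$, $g(x)=x^2/2+x$, $h(x)=x^2/2$ and $x^k=\varepsilon\in(0,1)$. Then $y^k=0$, so the step has length $\varepsilon$, whereas $\partial^L\Phi(x^k)=\{1\}$. The small subgradient is found at $y^k$, and it controls the gap \emph{after} the step. This shift of index is the reason for stage (c). However, the gaps before and after the step differ by exactly the decrease of $f$. So the shift is harmless if we measure a step by the square root of that decrease instead of by its length.

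Note also that the stepsizes need not be bounded. The proof in \cite{NWLP} uses a bound $\alpha\le\bar\alpha$, together with an Armijo test based on the directional derivative. That variant is covered too, as explained at the end of Appendix \ref{app:main}.

Although the proof argues by contradiction, it retains the linear and sublinear rates familiar from \cite{AB,AV,LQZ}. They are derived in Appendix \ref{app:rates}.

\begin{corollary}\label{cor:rates}
Under all the hypotheses of Theorem \ref{thm:main}, let $x^*=\lim x^k$, and let $\theta$ be an exponent for \eqref{eq:loja} at $x^*$. If $\theta\le\frac12$, then $\|x^k-x^*\|=O(q^k)$ for some $q\in(0,1)$. If $\theta>\frac12$, then $\|x^k-x^*\|=O(k^{-(1-\theta)/(2\theta-1)})$.
\end{corollary}

\section{DCA and Boosted-DCA for the MVSK model}\label{sec:mvsk}

Let $\Omega:=\{x\in\R^n:x\ge0,\ \sum_ix_i=1\}$ be the set of portfolios. Let $m_1(x)$ be the mean return of $x$, and let $m_2(x),m_3(x),m_4(x)$ be its central moments of orders $2,3,4$. These are polynomials in $x$. For weights $c_1,\dots,c_4\ge0$, the model is
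\begin{equation}\label{MVSK}
\min\{f(x):=-c_1m_1(x)+c_2m_2(x)-c_3m_3(x)+c_4m_4(x):x\in\Omega\}.\tag{MVSK}
\end{equation}
Two polynomial decompositions $f=g-h$ are used in \cite{NWLP}. The projective one has $g=\frac\eta2\|\cdot\|^2$, with $\eta>0$ so large that $h=g-f$ is convex over $\Omega$. The other is built from convex sums of squares, and a strongly convex quadratic is added to both components. The components need not be convex outside $\Omega$, and the next statement allows for this. Its proof is in Appendix \ref{app:mvsk}.

\begin{corollary}\label{cor:mvsk}
Let $\C=\Omega$ and $f=g-h$, where the polynomials $g,h$ are convex over $\Omega$ with moduli $\rho_g,\rho_h\ge0$ and $\rho_g+\rho_h>0$. Starting from any $x^0\in\R^n$, iterate \eqref{eq:dca} and \eqref{eq:ls} with $z^k:=\nabla h(x^k)$. Then assertions (i)--(vii) hold, with $\partial h$ read as $\{\nabla h\}$, and the limit of $\{x^k\}$ is a KKT point of \eqref{MVSK}.
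\end{corollary}

The projective decomposition with $x^{k+1}=y^k$ gives Theorem 4 of \cite{NWLP}, which therefore needs no separate proof. The corollary also covers the boosted algorithms of that paper, whose trial stepsizes $\sqrt2/\|d^k\|$ are unbounded.

\section{Conclusion and perspectives}\label{sec:concl}

With $r_k$ the objective gap and $s_k=\sqrt{r_k-r_{k+1}}$, the summability assertions for Boosted-DCA reduce to two scalar statements: $\sum_{k\ge1} s_k^2=r_1$, and $s_k\ge r_k^\tau$ eventually. The proof never uses that $x^{k+1}$ lies on the line through $x^k$ and $y^k$. It thus applies unchanged to any acceleration, such as a Newton or momentum step, that is accepted only when \eqref{eq:ls} holds. On the other hand, the choice of $\tau$ relies on the power form of \eqref{eq:loja}, which is the hypothesis of \cite{NWLP}. We make no claim about general desingularizing functions.

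\appendix

\section{Proof of Theorem \ref{thm:main}}\label{app:main}

By \eqref{eq:dca}, $y^k$ minimizes the proper function $G-\langle z^k,\cdot\rangle$. Hence $g(y^k)<\infty$ and $z^k\in\partial G(y^k)$. By \eqref{eq:ls} and the lower bound on $f$, the values $f(y^k)$ and $f(x^{k+1})$ are finite for all $k\ge0$.

\medskip\noindent(i) Let $k\ge1$, so that $x^k\in\C$. Over $\C$, the point $y^k$ minimizes $g-\langle z^k,\cdot\rangle$ and the point $x^k$ minimizes $h-\langle z^k,\cdot\rangle$. By (F1),
\begin{align*}
g(x^k)-g(y^k)-\langle z^k,x^k-y^k\rangle&\ge\tfrac{\rho_g}2\|y^k-x^k\|^2,\\
h(y^k)-h(x^k)+\langle z^k,x^k-y^k\rangle&\ge\tfrac{\rho_h}2\|y^k-x^k\|^2 .
\end{align*}
The sum of these inequalities is (i).

\medskip\noindent(ii)--(iv) By (i) and \eqref{eq:ls}, for $k\ge1$,
\[
f(x^k)-f(x^{k+1})\ge\tfrac\rho2\|y^k-x^k\|^2+\sigma\|x^{k+1}-y^k\|^2 .
\]
So $f(x^k)$ decreases to a limit $f^*$, which is finite because $f$ is bounded below on $\C$. This is (ii). For $k\ge1$ put
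\[
r_k:=f(x^k)-f^*,\qquad s_k:=\sqrt{r_k-r_{k+1}} .
\]
With $\kappa:=\sqrt{2/\rho}+\sqrt{1/\sigma}$, the same inequality gives
\begin{equation}\label{eq:steps}
\|y^k-x^k\|\le\kappa s_k,\qquad\|x^{k+1}-x^k\|\le\kappa s_k .
\end{equation}
Since $\sum_{k\ge1}s_k^2=r_1$, we obtain (iv), and hence (iii).

\medskip\noindent(v) Let $x^k\to x^*$ along a subsequence, refined so that $z^k\to z^*$. By (iii), $y^k\to x^*$ along it. Then (F2) gives $z^*\in\partial G(x^*)\cap\partial h(x^*)$. If $h$ is differentiable at $x^*$, then $\partial h(x^*)=\{\nabla h(x^*)\}=\{z^*\}\subset\partial G(x^*)$.

\medskip\noindent(vi) We claim that there are $\tau\in(0,1)$ and $N\ge1$ such that
\begin{equation}\label{eq:key}
\boxed{s_k\ge r_k^{\tau}\quad\text{for all }k\ge N.}
\end{equation}
Suppose not. Then for each integer $j\ge2$ there is $k_j\ge j$ with
\begin{equation}\label{eq:bad}
s_{k_j}<r_{k_j}^{\,1-1/j},
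\end{equation}
and in particular $r_{k_j}>0$. Restrict $j$ to an infinite set along which $x^{k_j}$, and hence $y^{k_j}$, converges to a point $x^*\in\C$. By (v) and (F3), $0\in\partial^L\Phi(x^*)$, so \eqref{eq:loja} holds at $x^*$ with some $\theta$ and $M$. Let $L$ be a Lipschitz constant of $\nabla h$ near $x^*$ in $\C$.

As $G$ is lower semicontinuous and $h$ is continuous at $x^*$, we have $\Phi(x^*)\le f^*$. Together with $f(x^{k+1})\le f(y^k)$, this gives $0\le r_{k+1}\le\Phi(y^k)-\Phi(x^*)$. Also, $\nabla h(x^k)-\nabla h(y^k)\in\partial^L\Phi(y^k)$ by (F3), since $z^k=\nabla h(x^k)$. So for $k=k_j$ with $j$ large, \eqref{eq:loja} and \eqref{eq:steps} yield
\[
r_{k+1}^\theta\le M\|\nabla h(x^k)-\nabla h(y^k)\|\le ML\kappa\,s_k .
\]
Put $\gamma:=\max\{\theta,\frac12\}<1$ and $K:=1+ML\kappa$. For large $j$ we have $s_k\le1$ and $r_{k+1}\le1$, and therefore
\begin{equation}\label{eq:local}
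r_k^\gamma=(s_k^2+r_{k+1})^\gamma\le s_k^{2\gamma}+r_{k+1}^\gamma\le s_k+r_{k+1}^\theta\le Ks_k .
\end{equation}
Now \eqref{eq:bad} gives $1<K\,r_{k_j}^{\,1-\gamma-1/j}$. The right side tends to $0$, since $r_{k_j}\to0$ and $\gamma<1$. This contradiction proves \eqref{eq:key}.

Let $k\ge N$ with $s_k>0$. The interval $(r_{k+1},r_k]$ has length $s_k^2$, and on it $t^{-\tau}\ge1/s_k$ by \eqref{eq:key}. These intervals are disjoint, so
\begin{equation}\label{eq:sum}
\boxed{\sum_{k\ge N}s_k\le\int_0^{r_N}t^{-\tau}\,dt<\infty.}
\end{equation}
By \eqref{eq:steps}, this proves (vi).

\medskip\noindent(vii) By (vi), $\{x^k\}$ is a Cauchy sequence. Its limit lies in $\C$, where $h$ is differentiable, so it is strongly DC critical by the proof of (v). \qed

\medskip
Note that the term with $\sigma$ in \eqref{eq:ls} served only to obtain \eqref{eq:steps}. Suppose instead that $x^{k+1}=y^k+\alpha_kd^k\in\C$, with $0\le\alpha_k\le\bar\alpha$ and $f(x^{k+1})\le f(y^k)$. Then (i) gives (ii) and \eqref{eq:steps} with $\kappa=(1+\bar\alpha)\sqrt{2/\rho}$, and the rest of the proof is the same.

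\section{Proof of Corollary \ref{cor:rates}}\label{app:rates}

The derivation of \eqref{eq:local} used only that the subsequence converges to $x^*$, and not \eqref{eq:bad}. Since the whole sequence converges, $r_k^\gamma\le Ks_k$ for all large $k$. Arguing as for \eqref{eq:sum}, we get
\[
\|x^k-x^*\|\le\kappa\sum_{i\ge k}s_i\le\frac{\kappa K}{1-\gamma}\,r_k^{1-\gamma}.
\]
We may assume that all $r_k$ are positive, since otherwise $\{x^k\}$ is eventually constant. If $\gamma=\frac12$, then $r_{k+1}=r_k-s_k^2\le(1-K^{-2})r_k$ for large $k$. If $\gamma=\theta>\frac12$, then for large $k$,
\[
\frac{r_{k+1}^{1-2\theta}-r_k^{1-2\theta}}{2\theta-1}=\int_{r_{k+1}}^{r_k}t^{-2\theta}\,dt\ge s_k^2\,r_k^{-2\theta}\ge K^{-2},
\]
so $r_k=O(k^{-1/(2\theta-1)})$. Both rates follow. \qed

\section{Proof of Corollary \ref{cor:mvsk}}\label{app:mvsk}

Since $\Omega$ is compact and $g,h$ are polynomials, the subproblems are solvable, the sequences are bounded, $f$ is bounded below on $\Omega$, and $\nabla h$ is locally Lipschitz. By \cite[Theorem 3.1]{BDL}, a subanalytic function $\R^n\to(-\infty,\infty]$ that has a closed domain and is continuous on it satisfies the {\L}ojasiewicz subgradient inequality. This applies to the semialgebraic function $\Phi=f+\chi_\Omega$.

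In Appendix \ref{app:main}, $g$ enters only through $G=g+\chi_\Omega$, which still belongs to $\Gamma_0(\R^n)$. The convexity of $h$ enters in two places. In (i), $x^k$ must minimize $h-\langle\nabla h(x^k),\cdot\rangle$ over $\Omega$ for $k\ge1$, and (F1) is then applied. Convexity over $\Omega$ suffices for both. In (v), we need $z^*=\nabla h(x^*)$, which now follows from continuity. Hence (i)--(vii) hold.

Finally, $\nabla h(x^*)\in\partial G(x^*)$ says that the limit $x^*$ minimizes $g-\langle\nabla h(x^*),\cdot\rangle$ over $\Omega$. Thus $\langle\nabla f(x^*),x-x^*\rangle\ge0$ for all $x\in\Omega$. Put $\nu:=\langle\nabla f(x^*),x^*\rangle$ and $\lambda:=\nabla f(x^*)-\nu(1,\dots,1)^\top$. Testing at the vertices of $\Omega$ gives $\lambda\ge0$, and $\langle\lambda,x^*\rangle=0$ by the choice of $\nu$. These are the KKT conditions. \qed

\end{document}
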